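# Sparse Finite Mixture of Regressions: Stable Identification and Hypothesis Testing from Few Covariate Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests about the coefficients of a sparse finite mixture of regressions presuppose that the design distinguishes the model from its competitors. We ask how many distinct covariate profiles this requires when there are $d$ covariates, $K\ge2$ components, and at most $s$ active covariates in each component. We prove that $C\{s\log(eKd/s)+K\log K\}$ standard Gaussian profiles suffice with high probability, simultaneously for all such models and all $s$-sparse competitors of any order. The identification is stable: the Wasserstein distance between two mixing measures is at most $\exp(C\log^3K)$ times the average distance between the measures they induce at the profiles. This factor is free of $d$ and $s$. The classical hyperplane argument uses order $Ks$ profiles and gives no stability. For $K\le s$, we show that the number of profiles needed for identifiability alone is of exact order $s\log K$, whatever $d$ is. With replicated responses, we obtain tests that control the family-wise error rate in finite samples, for data-chosen hypotheses and unknown $K$. For Gaussian errors with known variance and bounded coefficients, their separation rate has exponent $1/(4K)$ in the sample size, which cannot be improved in general. We give no efficient algorithm for these tests.

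KEY WORDS: Family-wise error rate, Fixed design, Identifiability, Model selection consistency, Wasserstein distance.

## 1 INTRODUCTION

Finite mixture of regression (FMR) models describe populations made of unobserved subgroups, each with its own regression function. In sparse FMRs, each subgroup responds to its own small set of covariates (Khalili and Chen, 2007). Khalili and Vidyashankar (2018) developed tests for the coefficients of such models that account for variable selection. Their theory assumes an identifiable model, a fixed dimension and a known order $K$, and they leave high dimensions and unknown order as open problems. Later work includes tests for two high-dimensional components under a separation condition (Zhang et al., 2020), and estimation and selection in overspecified models (Khalili et al., 2026).

For motivation, consider market segmentation (Wedel and Kamakura, 2000), where a limited number of product profiles are each rated by many consumers. The ratings of one profile reveal the mixture at that profile. They do not reveal how its components match those at another profile. If there are too few profiles, models with different active covariates give the same data, and further responses do not help. The same happens in practice if such models give *nearly* the same data. Thus, before any test is constructed, one needs to know how many profiles make the model stably identifiable.

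The standard criterion is that of Hennig (2000): the profiles should not lie on $K$ hyperplanes. In a sparse model, a competing component can agree with a true one at $2s$ generic profiles, so this argument asks for more than $2Ks$ profiles. It is qualitative, and it bounds the order of the competitor. In the related query model, the designs of Krishnamurthy et al. (2019) grow polynomially with $K$, and Mazumdar and Pal (2020) treat two components. The quantitative bounds of Do et al. (2022) concern random covariates in fixed dimension.

Without sparsity, the question is one of recovering $K$ points from unlabeled projections. Matoušek et al. (2008) showed that nearly logarithmically many generic directions suffice in the plane; see Lester and Sørensen (2026) for exact recovery in higher dimensions. The closest quantitative result known to us is due to Dym et al. (2025). For equally weighted points in $\mathbb R^d$, they obtain distortion of order $K^2$ from order $K^2d$ random directions, up to logarithms. They also show that order $d\log K$ directions are necessary. A parallel problem over finite fields is list recovery, for which Brakensiek et al. (2025) use entropy inequalities; see also Hair and Sahai (2026). These coding results concern exact coincidences. Statistical inference requires control of approximate ones.

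Our contributions are the following.

1. We prove a restricted isometry inequality for sparse mixtures (Theorem 1). It holds with $C\{s\log(eKd/s)+K\log K\}$ Gaussian profiles and has dimension-free constants. It allows arbitrary weights, different active sets across components, and sparse competitors of any order.

2. We show that the term $s\log K$ is necessary for every design. The term $s\log(ed/s)$ is necessary up to the logarithm of the distortion (Theorem 2).

3. For replicated designs, we construct finite-sample tests and a model selector that do not use $K$ (Theorem 3). For Gaussian errors with known variance, the tests attain the optimal exponent for deciding whether a covariate acts in all components (Theorem 4).

Section 2 introduces the notation, Section 3 treats identification, and Section 4 treats testing. Section 5 lists what remains open. Conditions and proofs are in Appendices A and B.

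## 2 DEFINITIONS, NOTATIONS AND TERMINOLOGY

For $x\in\mathbb R^d$ write $z=(1,x^\top)^\top$. A coefficient vector $\beta\in\mathbb R^{d+1}$ consists of an intercept and $d$ slopes.

**Definition 1** *An FMR with kernel $h$ and one-to-one link $g$ has conditional density (or mass) function*
$$f(y;x,G)=\sum_j\pi_j\,h\big(y;g(z^\top\beta_j),\phi_j\big).$$
*Its mixing measure is $G=\sum_j\pi_j\delta_{\theta_j}$, where $\theta_j=(\beta_j,\phi_j)$ and $\phi_j\in\mathbb R$ is a dispersion parameter. Its order is the number of atoms of $G$.*

**Definition 2** *The active set of a component is the set of its nonzero slopes. For $1\le s\le d$, let $\mathcal B_s$ be the set of $\beta$ with at most $s$ nonzero slopes. Let $\mathcal G_s$ be the set of finitely supported probability measures on $\mathcal B_s\times\mathbb R$, and $\mathcal G_s(K)$ the set of those of order at most $K$.*

A *design* is a list of profiles $x_1,\dots,x_m$. Put $T_i\theta=(z_i^\top\beta,\phi)$. At profile $i$, the response follows an ordinary mixture whose mixing measure is the image $T_iG$.

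**Definition 3** *A design is identifying for $(K,s)$ if, for $G\in\mathcal G_s(K)$ and $G'\in\mathcal G_s$, the equalities $T_iG=T_iG'$ for all $i$ imply $G=G'$.*

When finite mixtures of the kernel are identifiable, this says that the response distributions determine the model, including its order.

We use the norms $\|\theta\|=\|\beta\|_2+|\phi|$ and $\|(\eta,\phi)\|=|\eta|+|\phi|$. For a finitely supported signed measure $\nu$ of total mass zero, $\|\nu\|_*$ is the supremum of $\int f\,d\nu$ over 1-Lipschitz $f$. The Wasserstein distance is $W(G,G')=\|G-G'\|_*$. Throughout,
$$\kappa=s\log(ed/s).$$
The letters $c$ and $C$ denote positive absolute constants unless stated otherwise.

## 3 STABLE IDENTIFICATION FROM FEW PROFILES

### 3.1 A restricted isometry inequality

**Theorem 1** *Let $K\ge2$ and $L\ge K$. Let $x_1,\dots,x_m$ be independent $N(0,I_d)$ vectors, with*
$$m\ \ge\ C\log K\,\Big\{s+K+\frac{\kappa}{\log L}\Big\}.\tag{1}$$
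*With probability at least $1-2e^{-m}$, the following holds for all $G\in\mathcal G_s(K)$, all $G'\in\mathcal G_s$ and all $I\subseteq\{1,\dots,m\}$ with $|I|\ge m/2$:*
$$L^{-C\log^2K}\,W(G,G')\ \le\ \frac1{|I|}\sum_{i\in I}W(T_iG,T_iG')\ \le\ C\Big(\frac{\log L}{\log K}\Big)^{1/2}W(G,G').\tag{2}$$

No separation, boundedness or lower bound on the weights is assumed. The choices $L=K$ and $L=\max(K,ed/s)$ give the two cases of main interest.

**Corollary 1** *For $K\ge2$ and standard Gaussian profiles, each statement below holds with probability at least $1-2e^{-m}$.*

**(i)** *If $m\ge C\{s\log(eKd/s)+K\log K\}$, then (2) holds with lower constant $\exp(-C\log^3K)$ and upper constant $C$.*

**(ii)** *If $m\ge C(s+K)\log K$, then the design is identifying for $(K,s)$, whatever the value of $d$.*

For $s=d$, part (i) uses order $(d+K)\log K$ directions in place of the $K^2d$ of Dym et al. (2025). The cost is a quasi-polynomial rather than polynomial distortion.

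**Why is the dependence on $K$ logarithmic when $K\le s$?** Any one component can be hidden behind others at order $Ks$ profiles. The next result shows that most components cannot be hidden in this way at the same time. A *matching* is a set of disjoint pairs, and $Z$ is the matrix with rows $z_i^\top$.

**Proposition 1** *Let $N\ge16$, $L\ge N$ and $\Lambda=\log L/\log N$. Take standard Gaussian profiles with $m\ge C\log N\{s+N+\kappa/\log L\}$. There is a number $D\in[2,L^{C\log N}]$ such that, with probability at least $1-2e^{-m}$, both of the following hold.*

**(a)** *For every integer $k\ge1$ and every $v$ with at most $ks$ nonzero slopes, $\|Zv\|_2^2\le C_1km\Lambda\|v\|_2^2$. Here $C_1$ is absolute.*

**(b)** *Let $\beta_1,\dots,\beta_p\in\mathcal B_s$ with $p\le N$. Let $M_1,\dots,M_m$ be matchings on $\{1,\dots,p\}$ such that every $\{a,b\}\in M_i$ satisfies*
$$\beta_a\ne\beta_b,\qquad |z_i^\top(\beta_a-\beta_b)|\le\|\beta_a-\beta_b\|_2/D .$$
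*Then $\sum_i|M_i|\le mp/100$.*

The proof first reweights the points so that the matchings have a spectral gap of order $m/\log N$. The gap converts the number of near-coincidences into a log-determinant. The same log-determinant bounds the cost of describing the configuration, at a suitably chosen scale, and a union bound finishes the argument. The reweighting is an entropic form of the passage to an expanding subgraph (Komlós and Szemerédi, 1996). The union bound is similar in outline to the first moment method for random linear codes (Levi et al., 2025).

### 3.2 Necessary numbers of profiles

**Theorem 2** **(i)** *Suppose $m\le s\lfloor\log_2(2K)\rfloor$. For every design there are $G,G'\in\mathcal G_s(K)$ with $T_iG=T_iG'$ for all $i$, such that $G$ has a component with empty active set and $G'$ has none. For Lebesgue almost every design, one can also arrange that the first slope vanishes with $G$-probability at least $1/K$ and is positive in every component of $G'$.*

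**(ii)** *Let $0<a\le b$. Suppose a design satisfies*
$$a\,W(G,G')\le m^{-1}\sum_iW(T_iG,T_iG')\le b\,W(G,G')\quad\text{for all }G,G'\in\mathcal G_s(1).$$
*Then $m\ge c\kappa/\log(1+4b/a)$.*

Both parts are classical in substance. Part (i) is the construction of Matoušek et al. (2008) and Dym et al. (2025). Part (ii) is the volume bound of compressed sensing (Foucart and Rauhut, 2013).

Thus, for $2\le K\le s$, the smallest identifying design has order $s\log K$ profiles. Below the bound in (i), no selector is consistent for all models, however many responses are collected. The logarithm is the price of a guarantee for all models at once. Fewer directions determine a single measure that is fixed before they are drawn (Tanguy et al., 2024).

## 4 HYPOTHESIS TESTING WITH UNKNOWN ORDER

### 4.1 Tests and a model selector

Suppose $n_0$ independent responses are observed at each profile, and put $n=mn_0$. Let $\mathcal G\subseteq\mathcal G_s$ be the model class of condition (RC2). Its order may be unbounded. A hypothesis is a subset of $\mathcal G$. For a fixed $\pi_0>0$, two examples are
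$$H_l^{\rm loc}=\{G:G(\beta_l=0)=1\},\qquad H_l^{\rm glob}=\{G:G(\beta_l=0)\ge\pi_0\},$$
where $\beta_l$ here denotes the $l$th slope. They are label-free versions of the local and global questions of Khalili and Vidyashankar (2018): does covariate $l$ act in some component, and does it act in all of them?

Write $F_Q$ for the distribution function of the mixture with mixing measure $Q$. Let $\widehat F_i$ be the empirical distribution function at profile $i$.

**Algorithm 1**

**Step 1:** Set $\varepsilon_n=\{\log(2m/\alpha)/(2n_0)\}^{1/2}$ and
$$\mathcal C=\{G'\in\mathcal G:\ \|\widehat F_i-F_{T_iG'}\|_\infty\le\varepsilon_n\text{ for all }i\}.$$

**Step 2:** Reject a hypothesis if and only if it does not meet $\mathcal C$.

**Step 3:** Select an element of $\mathcal C$ of smallest order and, among these, one with the fewest active coefficients.

The power depends on the kernel through a modulus $\omega_K$, defined in (RC3). It involves only mixtures without covariates.

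**Theorem 3** *Let $G\in\mathcal G$ be the true model.*

**(i)** FWER **control**: *For every design and every family of hypotheses, possibly chosen from the same data, the probability of rejecting a true hypothesis is at most $\alpha$.*

**(ii) power**: *Assume (RC1)–(RC3), and let $G$ have order at most $K$. Put $r_n=\exp(C\log^3K)\,\omega_K(2\varepsilon_n)$. With probability at least $1-\alpha$, every $G'\in\mathcal C$ satisfies $W(G,G')\le r_n$. On this event, for all $l$ simultaneously, $H_l^{\rm loc}$ is rejected if $\sum_j\pi_j|\beta_{jl}|>r_n$, and $H_l^{\rm glob}$ is rejected if $\min_j|\beta_{jl}|>r_n/\pi_0$.*

**(iii) selection**: *Suppose in addition that the weights of $G$ are at least $\pi_0$. Suppose also that its nonzero slopes in absolute value, and the distances between its atoms, are all at least $\delta>2r_n/\pi_0$. Then, with probability at least $1-\alpha$, Step 3 returns the true order and the true active sets, up to labels.*

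### 4.2 Gaussian errors

**Theorem 4** *Let the kernel be Gaussian with identity link and known variance $\sigma^2$, and let the order in $\mathcal G$ be unbounded.*

**(i)** *Under (RC1) and (RC2), condition (RC3) holds and*
$$r_n\le C(K,R,\sigma)\Big\{\frac{m\log(2m/\alpha)}{n}\Big\}^{1/(4K)},$$
*where $R$ is the bound on the coefficients in (RC2).*

**(ii)** *Fix any design, and let $\pi_0\le2^{1-2K}$ and $\delta_n=o(n^{-1/(4K)})$ with $\delta_n>0$. There are models of order $K$ with $\min_j|\beta_{jl}|\ge\delta_n$ against which every level-$\alpha$ test of $H_l^{\rm glob}$ has power at most $\alpha+o(1)$.*

The exponent is the familiar one for a $K$-point mixture against a competitor of larger order (Heinrich and Kahn, 2018; Wu and Yang, 2020), and the proof of Theorem 4 adapts their moment arguments. What Theorem 1 adds is that this exponent is attained on a small design, for all models at once, with $d$ entering only through $m$. We do not claim that the dependence on $m$ is optimal.

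## 5 SUMMARY AND CONCLUSION

For $2\le K\le s$, order $s\log K$ profiles are necessary and sufficient to identify sparse FMRs. Order $s\log(eKd/s)$ Gaussian profiles identify them with a stability constant free of the dimension. With replication, this supports testing and selection without knowledge of $K$.

Several questions remain. We do not know whether the term $K\log K$ is needed for stability when $K>s$, or whether the distortion can be made polynomial in $K$ at the same design size. The proof uses continuous profiles and does not cover binary designs. Finally, the set $\mathcal C$ is defined by a nonconvex search, for which we have no efficient algorithm.

## APPENDIX A: REGULARITY CONDITIONS

Theorems 1 and 2 need no conditions on the kernel. Section 4 uses the following.

**(RC1)** $K\ge2$, and the design satisfies the conclusions of Proposition 1 with $N=L=8K$. Gaussian profiles do so with probability at least $1-2e^{-m}$ when $m\ge C\{s\log(eKd/s)+K\log K\}$.

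**(RC2)** $\mathcal G$ consists of the measures in $\mathcal G_s$ of order at most $\bar K\le\infty$ whose atoms satisfy $\|\beta\|_2\le R$ and $\phi\in\Phi$. Here $\Phi$ is compact.

**(RC3)** Put $B=2R\sqrt{C_1K}$. Let $Q$ range over probability measures on $[-B,B]\times\Phi$ with at most $K$ atoms. Let $Q'$ range over finitely supported probability measures on $\mathbb R\times\Phi$ with at most $\bar K$ atoms and $\int\eta^2dQ'\le B^2$. Then
$$\omega_K(\varepsilon)=\sup\{W(Q,Q'):\|F_Q-F_{Q'}\|_\infty\le\varepsilon\}\to0\quad\text{as }\varepsilon\to0 .$$

If $\bar K<\infty$, both ranges are compact for $W$. Then (RC3) holds for every weakly continuous kernel whose finite mixtures are identifiable. Examples are the Poisson kernel and the Gaussian kernel with component variances in a compact subset of $(0,\infty)$.

## APPENDIX B: PROOFS

We begin with three lemmas. For a matrix $U$ with singular values $\sigma_j(U)$, put
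$$\mathcal L_U(t)=\tfrac12\log\det(I+U^\top U/t^2)=\tfrac12\sum_j\log\{1+\sigma_j(U)^2/t^2\}.$$
We write $\operatorname{vol}(S)$ for the square root of the Gram determinant of a list of vectors $S$.

**Lemma 1** *Let $M_1,\dots,M_m$ be matchings on $\{1,\dots,p\}$ with $2\sum_i|M_i|>\gamma p\log_2p$, where $\gamma>0$. There is a probability vector $\mu$, not a point mass, such that for every function $f$,*
$$\sum_i\sum_{\{a,b\}\in M_i}\frac{\mu_a\mu_b}{\mu_a+\mu_b}(f_a-f_b)^2\ \ge\ \gamma\operatorname{Var}_\mu f .$$
*Pairs not contained in the support of $\mu$ are omitted from the sum.*

**Proof of Lemma 1.** Let $X\sim\mu$. Let $X_i$ be the block containing $X$ in the partition formed by $M_i$ and the remaining singletons. Maximize
$$\Psi(\mu)=\sum_iH(X\mid X_i)-\gamma H(X)$$
over the simplex, where $H$ is Shannon entropy. At the uniform law, $\Psi=(2\log2)\sum_i|M_i|/p-\gamma\log p>0$. At a point mass, $\Psi=0$. So a maximizer $\mu$ is not a point mass.

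If $E_\mu f=0$, the second derivative of $\Psi(\mu(1+tf))$ at $t=0$ is
$$-\sum_iE\operatorname{Var}(f(X)\mid X_i)+\gamma E_\mu f^2 .$$
It is nonpositive, which is the claim. ■

**Lemma 2** *If $x\sim N(0,I_d)$ and $w_1,\dots,w_r\in\mathbb R^{d+1}$ are linearly independent, then*
$$P(\max_j|z^\top w_j|\le\varepsilon)\le(36\varepsilon)^r/\operatorname{vol}(w_1,\dots,w_r).$$

**Proof of Lemma 2.** Let $\zeta$ be uniform on $[1,2]$ and independent of $x$. Let $E$ be the span of the $w_j$, and $E'$ the span of $E$ and the intercept axis. The projection of $\zeta z$ on $E'$ has the form $(\zeta,\zeta\xi)$ with $\xi$ standard normal. Its density at $(t,y)$ is at most $e^{1/2}e^{-(t^2+\|y\|^2)/8}$. Integrating out at most one direction, the projection on $E$ has density at most $e^{1/2}\sqrt{8\pi}<9$. The event confines this projection to a set of volume $(4\varepsilon)^r/\operatorname{vol}(w_1,\dots,w_r)$. ■

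**Lemma 3** *Let $N\ge16$, $p\le N$, $\Gamma\ge N$, $\delta>0$ and $t=\delta/\Gamma^2$, and let $V\ge1$ be an integer. There is a set $\mathcal N$ of arrays $(\tilde u_1,\dots,\tilde u_p)$ with*
$$\log|\mathcal N|\le C(s+N+\kappa/\log\Gamma)V$$
*and the following property. Suppose the rows $u_1,\dots,u_p$ of $U$ each have at most $2s$ nonzero slopes, and $\mathcal L_U(t)\le V$. Then some array in $\mathcal N$ satisfies $\max_a\|u_a-\tilde u_a\|_2\le\delta$, and its vectors use at most $2sN$ slopes in total.*

**Proof of Lemma 3.** There are at most $e^{2\kappa}$ sets of at most $2s$ slopes. For each one, fix a maximal $t$-separated subset of the coordinate subspace spanned by these slopes and the intercept.

*Construction.* Start from $E_0=\{0\}$. Given $E_{j-1}$, let $\rho_j=\max_a\operatorname{dist}(u_a,E_{j-1})$. Stop if $\rho_j\le\delta/2$. Otherwise let $a_j$ attain the maximum. Choose $v_j$ in the separated set for the support of $u_{a_j}$, with $\|v_j-u_{a_j}\|_2\le t$. Put $E_j=E_{j-1}+\mathbb Rv_j$, and let $o_j$ be the new Gram–Schmidt unit vector. No index is chosen twice, so the number $r$ of steps is at most $p$.

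Round each $\langle u_a,o_j\rangle$ towards zero to a multiple $c_{aj}$ of $t$, and put $\tilde u_a=\sum_{j\le r}c_{aj}o_j$. Then $\|u_a-\tilde u_a\|_2\le\delta/2+t\sqrt N\le\delta$. All $\tilde u_a$ lie in $E_r$, which uses at most $2sN$ slopes.

*Volume.* We have $\operatorname{dist}(v_j,E_{j-1})\ge\rho_j/2$. The matrix with rows $v_j$ is within $t\sqrt N$, in operator norm, of a row submatrix of $U$. Hence
$$\prod_{j\le r}\frac{\rho_j}{2}\le\prod_{j\le r}\{\sigma_j(U)+t\sqrt N\}\le(t\sqrt{N+1})^r\,e^{\mathcal L_U(t)} .$$
Each $\rho_j/t$ exceeds $\Gamma^2/2\ge4(N+1)$. It follows that $\sum_j\log(\rho_j/t)\le2V$ and $r\le2V/\log\Gamma$. With $k_j=\lceil\log_2(\rho_j/t)\rceil$ we get $\sum_jk_j\le6V$, so the sequence $(k_j)$ has at most $2^{6V}$ possible values.

*Counting.* Fix $(k_j)$ and the outcome of the first $j-1$ steps. There are at most $Ne^{2\kappa}$ choices of $a_j$ and its support. The vector $v_j$ lies within $\rho_j+t\sqrt N+t\le3t2^{k_j}$ of the known vector $\sum_{l<j}c_{a_jl}o_l$. So it has at most $(1+6\cdot2^{k_j})^{2s+1}$ possible values, and it determines $o_j$. Since $o_j\perp E_{j-1}$, we have $|\langle u_a,o_j\rangle|\le\rho_j$. So the numbers $c_{1j},\dots,c_{pj}$ have at most $(2^{k_j+1}+1)^N$ joint values.

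Step $j$ therefore contributes at most $C\{(s+N)k_j+\kappa\}$ to $\log|\mathcal N|$. Summing over $j$ proves the lemma. ■

**Proof of Proposition 1.** **(a)** An $m\times s$ standard Gaussian matrix has norm above $\sqrt m+\sqrt s+u$ with probability at most $e^{-u^2/2}$. Take $u^2=2(m+\kappa)$ and a union bound over the at most $e^\kappa$ sets of $s$ columns. Split the slopes of $v$ into $k$ blocks, and treat the intercept separately. Since $\kappa\le m\Lambda$, part (a) holds with probability at least $1-e^{-m}$.

**(b)** Let $c_0$ be a large absolute constant, and set
$$\Gamma=L^{c_0},\qquad J=\lceil\log_2N\rceil,\qquad D=\Gamma^{5J+2},\qquad\gamma=\frac m{50\log_2N}.$$
Suppose that (a) holds and (b) fails. Steps 1–3 are deterministic, and Step 4 bounds the probability of their conclusion.

**Step 1: (Reweighting).** Apply Lemma 1 and discard the points outside the support of $\mu$. Relabel so that $\mu_1\ge\dots\ge\mu_p>0$. At least one matched pair remains, so the $\beta_a$ are not all equal.

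Let $U$ have rows $u_a=\sqrt{\mu_a}(\beta_a-\beta_1)$. Put $v=(\sqrt{\mu_a})_a$ and $P=(I-vv^\top)U$. Rescale the $\beta_a$ so that $\sigma_1(P)=1$. Since $u_1=0$, we have $U=(I-ve_1^\top/\sqrt{\mu_1})P$, where $e_1$ is the first basis vector of $\mathbb R^p$. As $\mu_1\ge1/N$,
$$U^\top U\preceq4N\,P^\top P,\qquad\|u_a\|_2\le2\sqrt N.\tag{3}$$
For $a<b$, define $\lambda_{ab}=\sqrt{\mu_b/\mu_a}\le1$ and
$$w_{ab}=u_b-\lambda_{ab}u_a=\sqrt{\mu_b}(\beta_b-\beta_a),\qquad Q_i=\sum_{\{a,b\}\in M_i}w_{ab}w_{ab}^\top .$$
Let $\Pi_i$ be the orthogonal projection on the span of the orthonormal vectors
$$(\sqrt{\mu_b}\,e_a-\sqrt{\mu_a}\,e_b)/\sqrt{\mu_a+\mu_b},\qquad\{a,b\}\in M_i .$$
Lemma 1 says that $\sum_i\Pi_i\succeq\gamma(I-vv^\top)$. Also $Q_i\succeq P^\top\Pi_iP$, because $\mu_a\mu_b/(\mu_a+\mu_b)\le\mu_b$.

For $\tau>0$ let $\mathsf H=\log(I+PP^\top/\tau^2)$. Then $\mathsf H\succeq0$, $\mathsf Hv=0$ and $\operatorname{tr}\mathsf H=2\mathcal L_P(\tau)$. Jensen's inequality, applied in an eigenbasis of $\Pi_iPP^\top\Pi_i$ on the range of $\Pi_i$, gives
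$$\log\det(I+Q_i/\tau^2)\ge\log\det(I+\Pi_iPP^\top\Pi_i/\tau^2)\ge\operatorname{tr}(\Pi_i\mathsf H).$$
These traces sum to at least $\gamma\operatorname{tr}\mathsf H$, and each is at most $\operatorname{tr}\mathsf H$. So, for every set $I_0$ of at most $\gamma/2$ profiles,
$$\sum_{i\notin I_0}\tfrac12\log\det(I+Q_i/\tau^2)\ \ge\ \tfrac\gamma2\,\mathcal L_P(\tau).\tag{4}$$

**Step 2: (Choice of scale and discretization).** Put $\tau_k=\Gamma^{-5k}$. For $k\ge1$,
$$5k\log\Gamma\le\mathcal L_P(\tau_k)\le6kN\log\Gamma .$$
Since $5\cdot4^J>6(J+1)N$, there is $k\in\{1,\dots,J\}$ with $\mathcal L_P(\tau_{k+1})\le4\mathcal L_P(\tau_k)$. Fix such a $k$ and set
$$\tau=\tau_k,\qquad\delta=\tau/\Gamma^2,\qquad t=\tau/\Gamma^4,\qquad V=\lceil4\mathcal L_P(\tau)\rceil .$$
Then $V\ge20\log\Gamma$, $V\ge\log(1/t)$ and $V\le5\mathcal L_P(\tau)$. By (3), $\mathcal L_U(t)\le\mathcal L_P(t/\Gamma)\le V$.

Take $(\tilde u_a)$ from Lemma 3. Round each $\lambda_{a,a+1}$ down to a multiple of $t$. Let $\tilde\lambda_{ab}$ be the corresponding product, so that $|\tilde\lambda_{ab}-\lambda_{ab}|\le Nt$. Define $\tilde w_{ab}=\tilde u_b-\tilde\lambda_{ab}\tilde u_a$. Then $\|w_{ab}-\tilde w_{ab}\|_2\le3\delta$, and this difference has at most $3sN$ nonzero slopes.

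The rounded ratios take at most $e^{2NV}$ values. Hence the array $(\tilde w_{ab})$ belongs to a family that is determined by $(k,p,V)$, and not by the design, and has size at most
$$e^{A_0V},\qquad A_0=C(s+N+\kappa/\log L).$$
The hypothesis on $m$, with a large enough constant, gives $\gamma\ge20A_0$ and $\gamma\ge20$.

**Step 3: (The discretized array has many near-coincidences).** Let $I_0$ be the set of $i$ with $|z_i^\top(w_{ab}-\tilde w_{ab})|>\tau/(2\Gamma)$ for some $a<b$. By (a),
$$|I_0|\le CN^3\Lambda m/\Gamma^2\le\gamma/2 .$$
For $\{a,b\}\in M_i$ we have $|z_i^\top w_{ab}|\le4\sqrt N/D\le\tau/(2\Gamma)$. So $|z_i^\top\tilde w_{ab}|\le\tau/\Gamma$ if also $i\notin I_0$. Define
$$\tilde Q(z)=\sum_{a<b}\tilde w_{ab}\tilde w_{ab}^\top\,\mathbf 1\{|z^\top\tilde w_{ab}|\le\tau/\Gamma\},\qquad\xi(z)=\det\{I+2\tilde Q(z)/\tau^2\}^{1/2}\ge1 .$$
For $i\notin I_0$ we then have $Q_i\preceq2\tilde Q(z_i)+R_i$, where $R_i\succeq0$ and $\operatorname{tr}R_i\le9N\delta^2\le\tau^2$. For positive semidefinite matrices, $\log\det(I+S+S')\le\log\det(I+S)+\operatorname{tr}S'$. Therefore (4) yields
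$$\sum_{i=1}^m\log\xi(z_i)\ \ge\ \gamma V/10-m/2.\tag{5}$$

**Step 4: (Union bound).** Fix an array $(\tilde w_{ab})$. By the Cauchy–Binet formula,
$$\xi(z)\le\sum_S(\sqrt2/\tau)^{|S|}\operatorname{vol}(S)\,\mathbf 1\{|z^\top\tilde w|\le\tau/\Gamma\text{ for all }\tilde w\in S\},$$
where $S$ ranges over all sublists of the array. In the expectation, Lemma 2 cancels the volumes:
$$E\,\xi(z)\le(1+51/\Gamma)^{N^2}\le2 .$$
By independence and Markov's inequality, (5) has probability at most $e^{2m-\gamma V/10}$. Summing over arrays and over $(k,p,V)$ gives at most
$$JN\sum_{V\ge20\log\Gamma}e^{2m-\gamma V/20}\le2JN\,e^{2m-\gamma\log\Gamma}\le e^{-m}.$$
The last step uses $\gamma\log\Gamma\ge c_0m/73$ and $m\ge N$. ■

**Proof of Theorem 1.** Apply Proposition 1 with $N=8K$, and with $L$ replaced by $\max(L,N)\le L^4$. We work on its event. Fix $I$, and for signed measures of mass zero on $\mathcal B_s\times\mathbb R$ put
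$$\Delta(\nu)=|I|^{-1}\sum_{i\in I}\|T_i\nu\|_* .$$
Couple the positive and negative parts of $\nu$ optimally and use (a) with $k=2$. This gives
$$\Delta(\nu)\le A\|\nu\|_*,\qquad A=C\sqrt\Lambda,\tag{6}$$
which is the upper bound in (2).

Say that profile $i$ *confuses* $\theta\ne\theta'$ if $\|T_i(\theta-\theta')\|\le\|\theta-\theta'\|/D$. In that case $\beta\ne\beta'$ and $|z_i^\top(\beta-\beta')|\le\|\beta-\beta'\|_2/D$. So (b) applies to matchings of confused pairs.

**Step 1: (Bounded order).** Let $q$ be the least integer with $(8/7)^q>1+4ND(A+1)$. We show that every $\nu\ne0$ with at most $N$ atoms satisfies
$$\|\nu\|_*\le2N^q\Delta(\nu).\tag{7}$$

Put $\epsilon_0=\|\nu\|_*/(2N^q)$. Consider nonempty sets $S\subseteq\operatorname{supp}\nu$ and signed measures $\nu'$ of mass zero on $S$. Choose $(S,\nu')$ to minimize
$$|S|^q\,(\|\nu-\nu'\|_*+\epsilon_0).$$
The choice $\nu'=\nu$ gives at most $\|\nu\|_*/2$, while $|S|=1$ gives more than $\|\nu\|_*$. Hence $p=|S|\ge2$. Write $\epsilon=\|\nu-\nu'\|_*+\epsilon_0$. For $\theta\in S$, fix a nearest neighbour in $S$, at distance $\rho_\theta$. Call $\theta$ *heavy* if
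$$|\nu'(\theta)|\,\rho_\theta\ge4D(A+1)\epsilon .$$

At least $p/2$ points are heavy. Suppose not, and mark each point independently with probability $1/2$. For some marking, at least $p/8$ points are non-heavy, marked, and have an unmarked nearest neighbour. Move their masses to these neighbours and delete them from $S$. The objective is multiplied by at most $(7/8)^q\{1+4ND(A+1)\}<1$, a contradiction.

Now consider a profile $i$ with $\|T_i\nu'\|_*<2(A+1)\epsilon$. For heavy $\theta$, test $T_i\nu'$ against the function
$$y\mapsto\big(\rho_\theta/(2D)-\|y-T_i\theta\|\big)_+ .$$
This shows that $\theta$ has a *partner* $\theta^*\in S\setminus\{\theta\}$ with $\|T_i(\theta-\theta^*)\|\le\rho_\theta/(2D)$. Profile $i$ confuses $\theta$ with its partner. It also confuses any two heavy points with the same partner.

Let $M_i$ be a maximal matching of confused pairs. The heavy points that it does not cover have distinct partners, and all these partners are covered. So there are at most $4|M_i|$ heavy points, and $|M_i|\ge p/8$.

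If half of the profiles in $I$ were of this kind, we would get $\sum_i|M_i|\ge mp/32$, contrary to (b). Hence $\Delta(\nu')\ge(A+1)\epsilon$. By (6),
$$\Delta(\nu)\ge\Delta(\nu')-A\|\nu-\nu'\|_*\ge\epsilon\ge\epsilon_0,$$
which is (7).

**Step 2: (Competitors of any order).** Write $\Delta_0=\Delta(G-G')$, and for an atom $\theta$ of $G'$ let
$$\rho(\theta)=|I|^{-1}\sum_{i\in I}\operatorname{dist}(T_i\theta,\operatorname{supp}T_iG).$$
Each distance function is 1-Lipschitz and vanishes on the support of $T_iG$. So $\int\rho\,dG'\le\Delta_0$.

Go through the atoms of $G'$ in increasing order of $\rho$. Retain $\theta$ if it is at distance more than $4D\rho(\theta)$ from every atom retained so far. Any two retained atoms satisfy
$$\|\theta-\theta'\|>4D\max\{\rho(\theta),\rho(\theta')\}.$$

Suppose $p=4K$ atoms are retained, and consider only these. Let $p_i$ count those with $\operatorname{dist}(T_i\theta,\operatorname{supp}T_iG)\le2\rho(\theta)$. By Markov's inequality, $\sum_{i\in I}p_i\ge p|I|/2$. Group the $p_i$ atoms by the nearest atom of $T_iG$. There are at most $K$ groups, and profile $i$ confuses any two members of a group. This gives matchings with $|M_i|\ge(p_i-K)/2$. Then
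$$\sum_i|M_i|\ge p|I|/8\ge mp/16,$$
contrary to (b). So fewer than $4K$ atoms are retained.

Move every other atom $\theta$ to a retained atom within distance $4D\rho(\theta)$. The result $G''$ satisfies $W(G',G'')\le4D\Delta_0$, and $G-G''$ has at most $N$ atoms. By (6) and (7),
$$W(G,G')\le\{4D+2N^q(1+4DA)\}\Delta_0 .$$
Since $q\le C\log L\log K$, the factor is at most $L^{C\log^2K}$. ■

**Proof of Theorem 2.** **(i)** Put $r=\lfloor\log_2(2K)\rfloor$. Adding profiles if necessary, divide them into $r$ groups of size $s$. For group $t$, choose $v_t\ne0$ that is supported on the intercept and the first $s$ slopes and is orthogonal to the $z_i$ in the group. Some slope of $v_t$ is nonzero, because $z_i$ has first entry one. After generic rescaling, every nonempty sum of distinct $v_t$ has a nonzero slope.

Fix a common dispersion. Let $G$ and $G'$ be the laws of $\sum_{t\in S}v_t$ for a uniformly chosen $S\subseteq\{1,\dots,r\}$ of even and odd size, respectively. Each has at most $2^{r-1}\le K$ atoms, and only $G$ has an atom with empty active set. Adding or removing $t$ shows that $T_iG=T_iG'$ for $i$ in group $t$.

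For almost every design, the relevant $s\times s$ minors are nonzero, so the first slope of each $v_t$ is nonzero. Scaling these slopes to be positive gives the last assertion.

**(ii)** By the standard packing bound, there are at least $e^{c\kappa}$ unit vectors with at most $s$ nonzero slopes and mutual distances at least $1/2$. In the norm $m^{-1}\|\cdot\|_1$, their images under $Z$ are $a/2$-separated and lie in a ball of radius $b$. Comparing volumes gives $e^{c\kappa}\le(1+4b/a)^m$. ■

**Proof of Theorem 3.** Massart (1990) gives $P(\|\widehat F_i-F_{T_iG}\|_\infty>\varepsilon)\le2e^{-2n_0\varepsilon^2}$. So $G\in\mathcal C$ with probability at least $1-\alpha$. We work on this event.

**(i)** A true hypothesis contains $G$, so it meets $\mathcal C$.

**(ii)** Let $G'\in\mathcal C$. By Proposition 1(a), the averages over $i$ of $\sum_j(z_i^\top\beta_j)^2$ and of $\int\eta^2\,d(T_iG')$ are each at most $B^2/4$. Hence both quantities are at most $B^2$ on a set $I$ of at least $m/2$ profiles. On $I$ we have $W(T_iG,T_iG')\le\omega_K(2\varepsilon_n)$. The proof of Theorem 1 with $L=K$ then gives $W(G,G')\le r_n$.

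Finally, every $G'\in H_l^{\rm loc}$ is at distance at least $\sum_j\pi_j|\beta_{jl}|$ from $G$. Every $G'\in H_l^{\rm glob}$ is at distance at least $\pi_0\min_j|\beta_{jl}|$.

**(iii)** Since $r_n<\pi_0\delta/2$, every $G'\in\mathcal C$ has an atom in the open ball of radius $\delta/2$ about each true atom. These balls are disjoint, and $G\in\mathcal C$. So an element of smallest order has exactly one atom in each ball and no others. The active set of that atom contains the true one. Minimizing the number of active coefficients forces equality. ■

**Proof of Theorem 4.** We may take $\sigma=1$ by rescaling.

**(i)** Here constants may depend on $K$ and $B$. Let $Q,Q'$ be as in (RC3), with $\|F_Q-F_{Q'}\|_\infty\le\varepsilon\le1$. For $Y\sim N(\eta,1)$, a polynomial $\psi$ and $\zeta\sim N(0,1)$,
$$E\{\psi(Y)e^{-Y^2/2}\}=2^{-1/2}e^{-\eta^2/4}\,E\,\psi(\eta/2+\zeta/\sqrt2).$$
Thus each $\eta^je^{-\eta^2/4}$ is the expectation of a function of $Y$ of bounded variation. Integration by parts gives
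$$\Big|\int\eta^je^{-\eta^2/4}\,d(Q-Q')\Big|\le C\varepsilon,\qquad0\le j\le2K.\tag{8}$$

Choose $K$ distinct nodes in $[-B,B]$ that include the atoms of $Q$. Let $\varpi$ be the monic polynomial with these roots. For smooth $\chi$ supported in $[-B-1,B+1]$, let $\psi$ be the Hermite interpolant of $\chi e^{\eta^2/4}$ at the doubled nodes. Its coefficients are at most $C\|\chi\|_{C^{2K}}$, and
$$|\chi-\psi e^{-\eta^2/4}|\le C\|\chi\|_{C^{2K}}\,\varpi^2e^{-\eta^2/4}\quad\text{on }\mathbb R .$$
The right side integrates to zero under $Q$. So (8) yields $|\int\chi\,d(Q-Q')|\le C\|\chi\|_{C^{2K}}\varepsilon$.

Let $\chi_0$ be such a function with values in $[0,1]$ that equals one on $[-B,B]$. Then $\int(1-\chi_0)\,dQ'\le C\varepsilon$. Let $f$ be 1-Lipschitz with $f(0)=0$, and let $f_\tau$ be its mollification at scale $\tau\le1$. Apply the preceding bound to $\chi_0f_\tau$, and the Cauchy–Schwarz inequality to $(1-\chi_0)f$. This gives
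$$\int f\,d(Q-Q')\le C(\varepsilon\tau^{1-2K}+\tau+\varepsilon^{1/2}).$$
Taking $\tau=\varepsilon^{1/(2K)}$ gives $\omega_K(\varepsilon)\le C\varepsilon^{1/(2K)}$. For $\varepsilon>1$ the same bound follows from $W(Q,Q')\le2B$.

**(ii)** Give weight $2^{1-2K}\binom{2K}{j}$ to the vector whose $l$th slope is $j\delta_n$ and whose other entries vanish. Use the even $j\in[0,2K]$ for the null model and the odd $j$ for the alternative. The null model lies in $H_l^{\rm glob}$, and the alternative has order $K$. The two laws of $j$ have the same moments up to order $2K-1$.

At every profile, the null density is at least $2^{1-2K}$ times the standard normal density. Expanding in Hermite polynomials bounds the chi-square divergence at profile $i$ by
$$2^{2K-1}\sum_{k\ge2K}\frac{(2K\delta_n|x_{il}|)^{2k}}{k!}=O(\delta_n^{4K})=o(1/n).$$
The total variation distance between the two laws of the sample therefore tends to zero. ■
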